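# The Number of Observations Needed by Covert Attackers Against Unknown Supervisors of Bounded Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adversary knows a plant, a finite log of observations of the closed-loop system, and a bound $m$ on the number of states of the supervisor. It wants a sensor-actuator attacker that is covert and damage-reachable against every safe supervisor consistent with this knowledge. We determine how many observations this takes, assuming that controllable events are observable and that the attacker cannot stall the plant. The cost counts both the most favorable log and the events of the damaging run. For each fixed plant and deployed supervisor, the least cost is infinite for all large $m$, or $\Theta(m^d)$ for an integer $d\ge 0$, or $2^{\Theta(m)}$. The case and the exponent are computable, and every exponent occurs. The exponential lower bound persists if only the log is counted. In the worst case over the supervisors with at most $m$ states that can be attacked from their complete observable behavior, the cost is either polynomially bounded or $2^{m^{\Theta(1)}}$, and it is decidable from the plant and the attack constraint which holds.

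*Index terms:* Discrete-event system, covert attack, unknown supervisor, observation complexity, dichotomy

## I. INTRODUCTION

A covert attacker alters sensor readings and control commands so that the plant can reach a damage state while the supervisor sees nothing abnormal. When both the plant and the supervisor are known, such attackers can be synthesized by game-theoretic or supervisory control methods [1]–[3]. Lin, Tai, Zhu and Su [4] replaced the model of the supervisor by a finite set $O$ of recorded observations. Tai, Lin, Zhu and Su [5] then gave a procedure that decides whether a given $O$ suffices for an attack, provided that controllable events are observable.

The motivation of [5] is that an adversary need not learn the closed-loop system and can stop recording once it has enough data. The procedure does not say how much is enough. When it fails, we do not know whether a few more runs would help, or exponentially many, or none. The revised version [6] lists the minimal information needed for an attack as an open topic. Sample counts are available for covert attacks on linear systems [7], but we know of none for the setup of [5].

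This paper answers the question for an adversary who knows a bound $m$ on the size of the supervisor. Some such knowledge is needed in general: an attack may have to forge controllable events indefinitely, and a finite log alone cannot justify this. We consider sensor replacement/deletion and actuator enablement/disablement attacks. We assume that controllable events are observable and that the attacker completes each attack operation (Remark III.1). Call a supervisor *exposed* if its complete, possibly infinite, set of observations suffices for an attack. Our contributions are as follows.

- **A growth law (Theorem IV.1).** Exposure is decidable. Every exposed supervisor has a computable degree $d\in\mathbb N\cup\{\infty\}$. The least number of observations, counting the log and the damaging run, is $\Theta(m^d)$ for finite $d$ and $2^{\Theta(m)}$ otherwise. Every degree occurs for a two-state supervisor.
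- **Lower bounds for the log alone (Theorem IV.2).** The bounded, polynomial and exponential cases stay the same if the attacker may listen for free during the attack. Degree $0$ is exactly the case where a finite log suffices without a state bound, as sought in [5].
- **A dichotomy for plants (Theorem IV.3).** Over all exposed supervisors with at most $m$ states, the worst-case cost is either $m^{O(1)}$ or $2^{m^{\Theta(1)}}$. It is decidable which holds.
- **Two consequences (Corollaries IV.1 and IV.2).** Every exposed supervisor can be defeated in the limit without a state bound. A defender can decide whether a regular specification can be met by a supervisor that is unexposed or has infinite degree, and can synthesize one.

The cost refers to the most favorable log, as in teaching complexity [8]. Our lower bounds therefore hold however the data are collected. Our upper bounds do not estimate the waiting time of a passive observer.

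Several ingredients have known origins. State bounds, product arguments and automata that misbehave on one untested word come from conformance testing, where complete tests are exponential in the number of extra states [9], [10]; see [11] for restricted inputs. Lemma IV.2 is a game version of the growth classification of regular languages [12], and is related to entropy games [13] and Strahler numbers [14]. The new difficulty is that the attacker chooses which words to rely on. It may also postpone its attack for longer than an $m$-state supervisor can count, and learn while it waits. Our lower bounds handle this with supervisors that set periodic traps.

Section II fixes notation and quotes two results from logic. Section III gives the models and a running example. Section IV proves the results, and Section V concludes.

## II. PRELIMINARIES

The finite alphabet is partitioned as $\Sigma=\Sigma_c\,\dot\cup\,\Sigma_{uc}=\Sigma_o\,\dot\cup\,\Sigma_{uo}$ into controllable and uncontrollable events, and into observable and unobservable events. Throughout, $\Sigma_c\subseteq\Sigma_o$. We write $P_o$ for the natural projection onto $\Sigma_o^*$, $L(\cdot)$ for the closed behavior, and $\|$ for the synchronous product. Automata on words are deterministic.

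Sections IV-D and IV-E use monadic second-order logic (MSO) on finitely labelled copies of the tree $\Sigma_o^*$. The following facts are usually stated for binary trees and transfer by the standard encoding.

**Fact 1** ([15], [16]). Every MSO sentence can be effectively translated into a nondeterministic parity tree automaton. Emptiness of such automata is decidable. A nonempty one with $t$ states accepts a labelling computed by a finite automaton with at most $t$ states, which can be constructed.

*Weak cost MSO* quantifies only over finite sets and has additional atoms $|X|\le J$, which must occur positively. Here $J$ is a single numerical variable. The value of a sentence on a tree is the least $J$ that makes it true, or $\infty$.

**Fact 2** ([17]). It is decidable whether the value of a weak cost MSO sentence is bounded over all labelled infinite trees.

## III. COMPONENT MODELS UNDER SENSOR-ACTUATOR ATTACK

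### A. Plant and supervisor

The plant is $G=(Q,\Sigma,\xi,q_0)$, with a set $Q_d$ of deadlocked damage states. Let $UR(X)$ be the unobservable reach of $X\subseteq Q$. The estimate after $y\in\Sigma_o^*$ is given by $E(\varepsilon)=UR(\{q_0\})$ and $E(y\sigma)=UR(\xi(E(y),\sigma))$.

A word $y$ is *dangerous* if some string in $\Sigma_{uc}^*$ leads from a state of $E(y)$ to $Q_d$. Put
$$W=\{y\in\Sigma_o^*\mid E(y)\ne\varnothing\text{ and no prefix of }y\text{ is dangerous}\}.$$
We assume $\varepsilon\in W$, since otherwise no supervisor can avoid damage.

A supervisor $S$ is a finite automaton over $\Sigma$ in which uncontrollable events are always defined and unobservable events are self-loops. Its number of states is $|S|$. It *enables* $\sigma$ at $y$ if $y\sigma\in L(S)$. Its complete set of observations is
$$V(S)=P_o(L(G\|S))=\{y\in L(S)\cap\Sigma_o^*\mid E(y)\neq\varnothing\}.$$
It is *safe* if $G\|S$ avoids $Q_d$, which is equivalent to $V(S)\subseteq W$.

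A *behavior* is a nonempty prefix-closed language $K\subseteq W$ such that $y\sigma\in K$ whenever $y\in K$, $\sigma\in\Sigma_{uc}\cap\Sigma_o$ and $E(y\sigma)\ne\varnothing$. If $S$ is safe, $V(S)$ is a regular behavior.

Conversely, let a trim $t$-state automaton accept a behavior $K$. Send its missing observable uncontrollable transitions to a new sink that enables only uncontrollable events, and add unobservable self-loops. The result is a safe supervisor $S_K$ with at most $t+1$ states and $V(S_K)=K$. It enables a controllable $\sigma$ at $y\in K$ exactly when $y\sigma\in K$.

### B. Sensor-actuator attacker

The attack constraint consists of the compromised events $\Sigma_{s,a}\subseteq\Sigma_o$ and the attackable events $\Sigma_{c,a}\subseteq\Sigma_c$. Events in $\Sigma_p=\Sigma_c-\Sigma_{c,a}$ are called *protected*. The attacker observes $\Sigma_o$ but not the commands.

A *decision* $\delta$ enables a subset of $\Sigma_{c,a}$ and assigns a response $\delta(\sigma)\in\Sigma_{s,a}\cup\{\varepsilon\}$ to each $\sigma\in\Sigma_{s,a}$. For the other observable events, $\delta(\sigma)=\sigma$. A *history* is a sequence of steps $(\delta,\sigma)$. An *attacker* $A$ offers a nonempty set of decisions after each history. Our lower bounds hold for all such attackers, and our upper bounds use deterministic finite-state ones.

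The *view* $y$ is the word received by the supervisor. A run against $S$ starts with $y=\varepsilon$ and with a command in force. Each round proceeds as follows.

1. One of the offered decisions $\delta$ is selected.
2. The plant executes some unobservable events and then an observable event $\sigma$. A controllable $\sigma$ requires a command in force. It must also be enabled by $\delta$ if it is attackable, and by $S$ at $y$ if it is protected. As soon as the plant enters $Q_d$, the run ends with *damage*.
3. Let $\tau=\delta(\sigma)$. If $\tau=\varepsilon$, the view is unchanged and no command is in force. If $\tau\neq\varepsilon$ and $y\tau\in V(S)$, the view becomes $y\tau$ and a command is in force. Otherwise the run ends with *detection*.

*Definition III.1.* The attacker $A$ *defeats* $S$ if no run ends with detection (covertness) and some run ends with damage (damage-reachability). It does so *within* $b$ if some damaging run has at most $b$ observable events.

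*Remark III.1.* This is the architecture of [5], with two conventions that differ from the automata used there. First, the attacker must complete each round. In [5] it may disable the event $stop$, which freezes the plant. Second, a compromised event that the monitor does not expect can still occur in the plant, whereas the synchronous product in [5] may block it. All our results refer to the model above.

### C. Observations and their cost

A *log* is a nonempty prefix-closed set $O\subseteq\Sigma_o^*$. Thus $|O|$ is the number of nodes of its prefix tree. For $m\in\mathbb N\cup\{\infty\}$, let
$$\mathcal S(O,m)=\{S'\mid S'\text{ is safe},\ |S'|\le m,\ O\subseteq V(S')\}.$$
The log is *$m$-sufficient* if a single attacker defeats every member of $\mathcal S(O,m)$. The problem of [5] concerns finite $\infty$-sufficient logs.

*Definition III.2.* A safe supervisor $S$ is *exposed* if $V(S)$ is $\infty$-sufficient. For $m\ge|S|$, define:

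- $B_S(m)$, the least $b$ for which there are a log $O\subseteq V(S)$ with $|O|\le b$ and an attacker that defeats every member of $\mathcal S(O,m)$ within $b$;
- $B^{\mathrm{off}}_S(m)$, the least size of a finite $m$-sufficient log $O\subseteq V(S)$.

The minimum of the empty set is $\infty$.

Clearly $B^{\mathrm{off}}_S\le B_S$. The quantity $B_S$ also charges for the damaging run, because an attacker can gather observations during that run.

**Example III.1.** Let $F$ be a nonempty prefix-closed regular language over a set of readings. The events are these readings and $u,c,f$, all observable. Let $\Sigma_c=\{c,f\}$, $\Sigma_{s,a}=\{u,c\}$ and $\Sigma_{c,a}=\varnothing$. The plant generates the prefixes of
$$x\,r_1\,x\,r_2\cdots r_k\,x\,f,\qquad x\in\{u,c\},\quad r_1\cdots r_k\in F,\quad k\ge 0.$$
The last event causes damage exactly when $x=u$. One may read $c$ as a commanded machine cycle, $u$ as a faulty cycle, and $f$ as applying the load.

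The deployed supervisor always enables $c$. It enables $f$ exactly when the latest cycle was $c$. It is safe and has two states.

## IV. THE NUMBER OF OBSERVATIONS NEEDED AGAINST UNKNOWN SUPERVISORS

Fix the plant and the attack constraint.

**Problem 1.** Given a safe supervisor $S$, determine the growth of $B_S(m)$.

**Problem 2.** Determine the growth of
$$B_G(m)=\max\{B_S(m)\mid S\text{ is exposed},\ |S|\le m\},$$
where the maximum of the empty set is $0$.

### A. Main idea

To stay covert, the attacker needs knowledge of the supervisor only when it reports a controllable event without evidence that the event is enabled. We call such a report blind. A finite game determines how slowly the tree of blind reports can be made to grow.

For the upper bound, it suffices to record this tree to depth $O(m)$. For the lower bound, we show that every piece of the tree in a window of depth $\Omega(m)$ must have been observed somewhere. Otherwise a small consistent supervisor would catch the attacker in that window.

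### B. Solution methodology

**Step 1: Construction of the attack game**

Fix a behavior $V$. A *knowledge state* is a pair $\iota=(X,e)$, where $X\subseteq Q-Q_d$ is the set of possible plant states. We put $e=\bullet$ if a command is in force. Otherwise $e\in\Sigma_{s,a}$ is the first event deleted since the last command. A *situation* is a pair $(y,\iota)$ with $y\in W$. The initial situation is $(\varepsilon,(E(\varepsilon),\bullet))$.

Given a situation and a decision $\delta$, an event $\sigma\in\Sigma_o$ is *possible* if $\xi(X,\sigma)\ne\varnothing$ and one of the following holds:

1. $\sigma\in\Sigma_{uc}$;
2. $e=\bullet$, $\sigma\in\Sigma_{c,a}$, and $\delta$ enables $\sigma$;
3. $e=\bullet$, $\sigma\in\Sigma_p$, and $y\sigma$ is not dangerous.

Every observable event that occurs under a safe supervisor is possible in this sense.

A possible event is *damaging* if $UR(\xi(X,\sigma))$ meets $Q_d$. It is *continuing* if $X'=UR(\xi(X,\sigma))-Q_d$ is nonempty. It may be both. A continuing event with response $\tau=\delta(\sigma)$ has the successor $(y\tau,(X',e'))$, where
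$$e'=\begin{cases}\bullet&\text{if }\tau\ne\varepsilon,\\ \sigma&\text{if }\tau=\varepsilon\text{ and }e=\bullet,\\ e&\text{otherwise.}\end{cases}$$

This step is *blind*, with *blind word* $y\tau$, if $\tau\in\Sigma_c$ and $\tau\notin\Sigma_p\cap\{\sigma,e\}$. A report that is not blind is uncontrollable, or is a protected event that has occurred at the present view. In both cases the supervisor enables it. The decision $\delta$ is *legal* if all its continuing events have $y\tau\in W$ and all its blind words lie in $V$.

*Definition IV.1.* A *route* is a sequence $(\delta_0,\sigma_0),\dots,(\delta_r,\sigma_r)$ of steps from the initial situation, taken at views $y_0,\dots,y_r$, such that:

- every $\delta_i$ is legal;
- $\sigma_i$ is continuing for $i<r$, and $\sigma_r$ is damaging;
- $y_i\sigma_i\in V$ whenever $\sigma_i$ is protected.

Its *exits* are the successors of all continuing events under $\delta_i$ at the $i$th situation, for all $i$. They include the successors on the route itself.

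Different histories can produce the same view, and one observation serves all of them. We therefore group situations. A *position* is a pair $(y,Z)$, where $y\in W$ and $Z$ is a nonempty set of knowledge states. We identify $(y,\iota)$ with $(y,\{\iota\})$.

A *plan* $\mu$ assigns a decision to every knowledge state. Let $Z^\mu$ be the closure of $Z$ under the deletion steps of $\mu$ at $y$. The plan is *legal* if $\mu(\iota)$ is legal at $(y,\iota)$ for all $\iota\in Z^\mu$. For each event $\tau$ reported from $Z^\mu$, there is an edge to the successor $(y\tau,Z_\tau)$, where $Z_\tau$ collects the resulting knowledge states. The edge is *blind* if one of these steps is blind.

For sets $Y,Y'$ of positions, define the following.

- $\mathrm{Pre}(Y)$: the positions with a legal plan whose successors all lie in $Y$.
- $\mathrm{Sp}(Y',Y)$: the positions with a legal plan whose successors lie in $Y'$, with at most one exception, which lies in $Y$.
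- $\mathrm{Att}(Y)$: the least superset of $Y$ closed under $\mathrm{Pre}$.
- $\mathrm{Line}(Y')$: the greatest $Y$ with $Y\subseteq\mathrm{Sp}(Y',Y)$.
- $\mathrm{Win}$: the greatest $Y$ with $Y\subseteq \mathrm{Pre}(Y)$.
- $\mathrm{Free}$: the analogue of $\mathrm{Win}$ for plans without blind edges.

We use two hierarchies:
$$D_0=\mathrm{Att}(\mathrm{Free}),\qquad D_k=\mathrm{Att}(\mathrm{Line}(D_{k-1})),$$
$$C_0=\mathrm{Free},\qquad C_j=\mathrm{Line}(C_{j-1}).$$
The property $Y\subseteq\mathrm{Pre}(Y)$ implies $Y\subseteq\mathrm{Line}(Y)$, and it is preserved by $\mathrm{Line}$ and $\mathrm{Att}$. Hence both hierarchies increase and lie in $\mathrm{Win}$. Put $D_*=\bigcup_kD_k$.

Until Section IV-D, let $V=V(S)$ for a safe $S$. Fix a complete automaton with $n\le 2^{|Q|}(|S|+1)$ states whose state $v(y)$ determines both $E(y)$ and whether $y\in V$. The *type* of $(y,Z)$ is $(v(y),Z)$. There are at most $N=nN_0$ types, where $N_0$ is the number of sets $Z$ and does not depend on $S$.

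Positions of the same type have the same legal plans, blind edges and successor types. So the sets in both hierarchies, and $\mathrm{Win}$, are unions of types, and each fixed-point iteration stabilizes within $N$ rounds. In particular, $D_*=D_k$ for some $k$, and $\mathrm{Line}(D_*)=D_*$. If a route has all its exits in a union of types, removing loops gives such a route with at most $N$ steps.

*Definition IV.2.* Suppose that some route has all its exits in $\mathrm{Win}$. The *degree* of $S$ is the least $k$ such that some route has all its exits in $D_k$, or $\infty$ if there is no such $k$.

For a fixed plant, these computations take time polynomial in $|S|$.

**Step 2: Growth of strategies**

A *strategy tree* of depth $T$ has a position at each node and a legal plan at each node of depth less than $T$. The children of a node are its successors. The *weight* of the tree is the number of its nodes outside $\mathrm{Free}$. A strategy is *stationary* if its plans depend only on types.

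*Lemma IV.1.* Let $Y'$ be a union of types. Suppose that along a path of $N$ edges under legal plans, all successors not followed lie in $Y'$. Then the path meets $\mathrm{Line}(Y')$.

*Proof:* Two positions of the path have the same type. Let $Y$ consist of all positions whose types occur between them. Then $Y\subseteq\mathrm{Sp}(Y',Y)$. ∎

*Lemma IV.2.* Let $T\ge1$.

a) There is a stationary strategy on $\mathrm{Win}$ whose depth-$T$ trees from $D_k$ have weight $O(T^k)$. There is also one whose depth-$T$ trees from $C_j$ have weight at most $((|\Sigma_o|+1)(T+1))^j$. From free positions, both stay in $\mathrm{Free}$ and use no blind edge.

b) Every strategy tree of depth $T$ with root $p$ has weight

- $\Omega(T^k)$ if $k\geq1$ and $p\notin D_{k-1}$;
- at least $2^{\lfloor T/N\rfloor}$ if $p\notin D_*$;
- at least $2^j$ if $p\notin C_j$ and $T\ge jN$.

*Proof:* a) List in order $\mathrm{Free}$, the successive stages of $\mathrm{Att}(\mathrm{Free})$, $\mathrm{Line}(D_0)$, the stages of $\mathrm{Att}(\mathrm{Line}(D_0))$, and so on, ending with $\mathrm{Win}$. For each type, use a plan that witnesses its membership in the first set containing it. Let $w_k(T)$ be the largest resulting weight from $D_k$.

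From $D_0$, every branch enters $\mathrm{Free}$ or ends within $N$ steps, so $w_0=O(1)$. From $D_k$, every branch enters $\mathrm{Line}(D_{k-1})$ or ends within $N$ steps. Below such an entry, the nodes outside $D_{k-1}$ form a single path. Therefore
$$w_k(T)=O\big((T+1)(1+|\Sigma_o|w_{k-1}(T))\big)=O(T^k).$$
For the second strategy, use the list $C_0,C_1,\dots,\mathrm{Win}$. The largest weights $a_j$ satisfy $a_0=0$ and $a_j\le(T+1)(1+|\Sigma_o|a_{j-1})$, which gives the stated bound.

b) Each $D_k$ is closed under $\mathrm{Pre}$. Hence a tree with root outside $D_k$ has a branch of full depth outside $D_k$. Let $g_k(T)$ be the least weight of a depth-$T$ tree with root outside $D_{k-1}$. Then $g_1(T)\ge T+1$.

For $k\ge1$, apply Lemma IV.1 to a branch outside $D_k$. Every $N$ consecutive edges of it have a side child outside $D_{k-1}$. These children root disjoint subtrees, so
$$g_{k+1}(T)\ge\sum_{i=1}^{\lfloor T/N\rfloor}g_k(T-iN).$$
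The first bound follows by induction.

For a root outside $D_*$, the same argument gives two siblings outside $D_*$ within depth $N$. Iterating gives the second bound.

Finally, let $p\notin C_j$ with $j\ge1$. If its plan has fewer than two successors outside $C_{j-1}$, then it has exactly one, and that one is outside $C_j$. Follow it. By Lemma IV.1 this cannot happen $N$ times in a row. So there are two siblings outside $C_{j-1}$ within depth $N$. Induction on $j$ gives the third bound. ∎

**Step 3: Construction of sufficient logs**

*Proposition IV.1.* Take a route with at most $N$ steps and all exits in $\mathrm{Win}$. Take a strategy from Lemma IV.2 a) whose depth-$T$ trees from the exits have weight at most $w(T)$. One can construct a deterministic finite-state attacker $A$ and logs $O_1\subseteq O_2\subseteq\dots\subseteq V$ such that:

1. $|O_m|=O\big(N(1+w(Nm))\big)$, with a constant depending only on $|\Sigma_o|$;
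2. $A$ defeats every member of $\mathcal S(O_m,m)$ within $N$;
3. $A$ defeats every member of $\mathcal S(R,\infty)$ within $N$, where $R=\bigcup_mO_m$.

*Proof:* The attacker follows the route as long as the plant does. At the first deviation, or after the last step, it starts the stationary strategy at the exit reached. It then stores the type of the position and its own knowledge state $\iota$, and plays $\mu(\iota)$ for the current plan $\mu$.

For an exit $p$ with view $y$, let $R_p$ be the prefix closure of the set of $z$ such that $yz$ is a blind word of the strategy from $p$. If $R_p$ is nonempty, it is generated by an automaton on types: keep the edges that are blind or from whose target a blind edge is reachable.

Let $O_m$ be the prefix closure of the following words:

- $\varepsilon$ and the blind words of the decisions on the route;
- the words $y_i\sigma_i$ with $\sigma_i$ protected;
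- the words $yz$, where $y$ is the view of an exit $p$, $z\in R_p$ and $|z|\le Nm$.

All of them lie in $V$. There are at most $N|\Sigma_o|$ exits, and the parent of each nonempty word of $R_p$ is a non-free node. This proves 1.

For 3, let $S'$ be safe with $R\subseteq V(S')$. We show by induction that the view stays in $V(S')$. Every observable event that occurs is possible, so its report $\tau$ satisfies $y\tau\in W$ by legality. If the report is blind, then $y\tau\in R$. Otherwise $S'$ enables $\tau$ at $y$. In both cases $y\tau\in V(S')$, so $A$ is covert. Since $S'$ enables the protected events of the route, some run follows the route to damage.

For 2, let $S'\in\mathcal S(O_m,m)$. It suffices to show $R\subseteq L(S')$, since $R\subseteq W$. Otherwise there are an exit $p$ with view $y$ and a shortest $z\in R_p$ such that $yz\notin L(S')$. The proper prefixes of $z$ reach distinct pairs of a type and a state of $S'$, since a repetition would give a shorter word. Thus $|z|\le Nm$, and $yz\in O_m\subseteq L(S')$, a contradiction. ∎

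**Step 4: Construction of trap supervisors**

Throughout this step, $O\subseteq V$ is a possibly infinite log, $m\ge2^{|Q|}$ is finite, and $A$ defeats every member of $\mathcal S(O,m)$.

A *trap of size* $t$ is specified by a complete $t$-state automaton over $\Sigma_o$ in which some controllable transitions are flagged. The trap is the set $H$ of words whose last transition is flagged. Let $S_H$ run this automaton together with the estimate $E$, and disable a controllable $\sigma$ at $y$ exactly when $y\sigma$ is dangerous or lies in $H$. Then
$$V(S_H)=\{y\in W\mid\text{no prefix of }y\text{ lies in }H\}.$$
So $S_H\in\mathcal S(O,m)$ whenever $H\cap O=\varnothing$ and $2^{|Q|}t\le m$.

An *$A$-history* is a sequence of continuing steps from the initial situation, with decisions offered by $A$ and with views in $W$. A step at view $y$ *uses* the word $y\tau$ if it reports $\tau\neq\varepsilon$, and the word $y\sigma$ if its event $\sigma$ is protected. Induction on the length gives the following.

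> $(*)$ An $A$-history that uses no word of $H$ is the history of an undetected run against $S_H$. This run can be chosen to end in any state of the final set $X$.

Take $H=\varnothing$. Covertness against $S_H$ and $(*)$ show that every continuing step offered after an $A$-history has its new view in $W$. It therefore yields another $A$-history.

Now fix a regular behavior $K$ with $O\subseteq K\subseteq V$ and $|S_K|\le m$. Fix a damaging run $\rho$ against $S_K$, with observable events $\sigma_i$ at views $y_i$. An *anchor* is the history of $\rho$ just before one of these events. Anchors are $A$-histories. Put
$$U=O\cup\{y_i\}_i\cup\{y_i\sigma_i\mid\sigma_i\in\Sigma_p\}.$$
This set is prefix-closed, lies in $K$, and contains every word used by an anchor.

*Lemma IV.3.* Let $h$ be an anchor with view $y$. Suppose that an $A$-history properly extending $h$ ends in a blind step with word $w$, where $|w|\le|y|+\ell$. Let $H\ni w$ be a trap of size at most $2^{-|Q|}m$, all of whose words have the same last letter and the same length modulo $\ell$. Then $H\cap U\ne\varnothing$.

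*Proof:* Suppose not. Then $S_H\in\mathcal S(O,m)$, and $h$ uses no word of $H$. Write $w=\hat y\tau$. A word used after $h$ is a prefix of $\hat y$ followed by one letter, and its length lies in the interval $(|y|,|w|]$. So it can lie in $H$ only if it equals $w$.

Before the final report, $w$ can be used only by an occurrence of $\tau$ as a protected event at view $\hat y$. That occurrence would be the event of the last step, or the first event deleted at $\hat y$. In either case the last step would not be blind.

By $(*)$, the history can thus be executed against $S_H$ up to the final report, with the plant outside $Q_d$. That report is detected because $w\in H$, contradicting covertness. ∎

*Lemma IV.4.* Suppose that $\ell>N$ and $2^{|Q|+1}n\ell\le m$. Then the steps of $\rho$ form a route with all exits in $\mathrm{Win}$. For each exit, leaving from an anchor $h$ with view $y$, there is a strategy tree of depth $\ell-1$ rooted at that exit such that:

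a) each blind word of the tree has length at most $|y|+\ell$, and is the word of a final blind step of an $A$-history properly extending $h$;

b) each non-free node of depth at most $\ell-1-N$ has a blind edge within $N$ steps below it;

c) the truncation of the tree to depth $\ell-1-N$ has weight at most $|U|$.

*Proof:* Let $h$ be any anchor, with view $y$. Let $yz$, with $|z|\le\ell$, be the word of a blind step taken after $h$ in an $A$-history. Consider
$$H=\{y'z\mid |y'|\equiv|y| \pmod \ell,\ v(y')=v(y)\}.$$
This is a trap of size $2n\ell$. Its automaton stores $v$, the length modulo $\ell$, and one bit. Blocks begin at lengths congruent to $|y|$, and the bit records whether the current block began in state $v(y)$ and has so far agreed with $z$. Lemma IV.3 gives
$$y'z\in U\ \text{ for some } y' \text{ with } |y'|\equiv|y| \pmod\ell\ \text{ and }\ v(y')=v(y).\tag{1}$$
Since $U\subseteq V$ and $v(y'z)=v(yz)$, we get $yz\in V$. Hence all decisions offered at or after $h$, at views shorter than $|y|+\ell$, are legal. In particular, the decisions of $\rho$ are legal. Its protected events satisfy $y_i\sigma_i\in K\subseteq V$, so it forms a route.

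We build the tree from the top. At each node $(\hat y,Z)$ we keep, for every $\iota\in Z$, one representative $A$-history that extends $h$ and ends in $(\hat y,\iota)$. Let $\mu(\iota)$ be a decision offered after that representative. If a deletion step leads to a knowledge state with no representative, take the extended history as its representative and continue. This process terminates and defines $\mu$ on $Z^\mu$. Define $\mu$ arbitrarily elsewhere. At the children, choose representatives among the extensions by reporting steps.

The root has a view of length at most $|y|+1$, so all plans at depth less than $\ell-1$ are legal, and a) holds. The iterations defining $\mathrm{Win}$ and $\mathrm{Free}$ stabilize within $N$ rounds. Thus the root lies in $\mathrm{Win}$, and a node whose depth-$N$ subtree has no blind edge is free. This gives b).

For c), let $yz$ be the view of a non-free node of the truncation. By b), (1) and the prefix-closure of $U$, some word $y'z$ with $|y'|\equiv|y|\pmod\ell$ lies in $U$. As $|z|<\ell$, this word determines $z$: it is the suffix of length $(|y'z|-|y|)\bmod\ell$. Distinct nodes have distinct views, so they give distinct elements of $U$. ∎

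### C. The growth law

*Theorem IV.1.* In the model of Section III, it is decidable whether a safe supervisor $S$ is exposed. If it is not, then $B_S(m)=B_S^{\mathrm{off}}(m)=\infty$ for all large $m$. If it is, its degree $d$ is defined and computable, and
$$B_S(m)=\begin{cases}\Theta(m^d)&\text{if }d<\infty,\\ 2^{\Theta(m)}&\text{if }d=\infty.\end{cases}$$
The constants depend on $G$, the attack constraint and $S$.

*Proof:* If some route has all its exits in $\mathrm{Win}$, then $S$ is exposed by Proposition IV.1.

Conversely, let $m$ be so large that $|S_V|\le m$ and $\ell=\lfloor m/(2^{|Q|+1}n)\rfloor>N$. If any log $O\subseteq V$ is $m$-sufficient, Lemma IV.4 with $K=V$ gives a route with all exits in $\mathrm{Win}$. This applies to $O=V$ when $S$ is exposed. Exposure is therefore equivalent to the existence of such a route, which is decidable. It also follows that an unexposed supervisor has no $m$-sufficient log for these $m$.

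The upper bounds follow from Proposition IV.1. We use $w(T)=O(T^d)$ for finite $d$, and the trivial bound $w(T)=2^{O(T)}$ otherwise.

For the lower bounds, let $b=B_S(m)$. Choose $O$ and $A$ accordingly, and choose $\rho$ with at most $b$ observable events. Then $|U|\le3b$. The route formed by $\rho$ has an exit outside $D_{d-1}$ if $1\le d<\infty$, and an exit outside $D_*$ if $d=\infty$. By Lemmas IV.4 c) and IV.2 b), respectively,
$$3b=\Omega\big((\ell-1-N)^d\big)\qquad\text{or}\qquad 3b\ge2^{\lfloor(\ell-1-N)/N\rfloor}.$$
Since $\ell=\Theta(m)$, the bounds follow. For $d=0$ it is enough that $b\ge1$. ∎

**Example IV.1.** Return to Example III.1, and suppose that every word of $F$ has a proper extension in $F$.

A route must begin with $u$, since the other branch cannot cause damage. It must report $c$. Reporting $u$ leaves $f$ disabled forever, and after a deletion the next reading is detected. From then on, staying in $\mathrm{Win}$ requires replacing every $u$ by $c$, and each such report is blind. The strategy from this exit is therefore forced, and all its nodes are non-free. Up to a constant factor, its weight at depth $T$ is the number of words of $F$ of length at most $T/2$.

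There is a route that replaces $u$ by $c$, lets $f$ occur, and would report an initial $c$ honestly. Its exits are free or are nodes of the forced strategy. By Lemma IV.2, the degree is $d$ for $F=a_1^*\cdots a_d^*$ with $d\ge1$, and it is $\infty$ for $F=\{a_1,a_2\}^*$. For $F=\{\varepsilon\}$, all exits of the same route are free and the degree is $0$. So every degree occurs with a two-state supervisor.

If the damaging run is not charged, it may itself contain all the words required by (1). Each trap must then be set before the run is known, and must work against all choices of the attacker. In the exponential case we find such a trap at random.

*Theorem IV.2.* In the model of Section III, let $S$ be exposed with degree $d$.

a) If $d=0$, then $B^{\mathrm{off}}_S(m)=O(1)$.

b) If $1\le d<\infty$, then $B^{\mathrm{off}}_S(m)$ is $\Omega(m)$ and $O(m^d)$.

c) If $d=\infty$, then $B^{\mathrm{off}}_S(m)=2^{\Theta(m)}$.

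Moreover, $V(S)$ contains a finite $\infty$-sufficient log if and only if $d=0$.

*Proof:* The upper bounds follow from Theorem IV.1. Let $O\subseteq V$ be finite and $m$-sufficient. Below, $\kappa$ is a sufficiently large constant independent of $m$ and $O$.

*The linear bound for $d\ge1$.* Put $t=|O|$ and suppose that $m\ge\kappa t$. Let $K=W\cap O(\Sigma_{uc}\cap\Sigma_o)^*$. This is a behavior with $O\subseteq K\subseteq V$ and $|S_K|=O(t)$. No word of $K$ longer than $t$ ends in a controllable event.

Apply Lemma IV.4 with $\ell=t+N+1$. Some exit lies outside $D_0$, so its tree has a non-free node at depth $t$. Below that node there is a blind word $w$ with $|w|>t$. Let $H$ consist of the words longer than $t$ that agree with $w$ in their last letter and in their length modulo $\ell$. This trap has size $O(t)$, contains $w$, and is disjoint from $K\supseteq U$. That contradicts Lemma IV.3. Hence $|O|>m/\kappa$.

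*The exponential bound for $d=\infty$.* Put $\ell=\lfloor m/\kappa\rfloor$, and let $m$ be so large that $\ell\ge N$. Call a type *hard* if it lies outside $D_*$. For a hard type $p$ and a legal plan $\mu$, let $\mathrm{Out}(p,\mu)$ be the set of letters leading to hard successors. It is nonempty because $\mathrm{Pre}(D_*)\subseteq D_*$. By Lemma IV.1, every path of $N$ edges through hard types has a step with $|\mathrm{Out}|\ge2$.

Let $M$ be the number of these pairs $(p,\mu)$. For $1\le i\le\ell$, choose $\theta(i,p,\mu)\in\mathrm{Out}(p,\mu)$ uniformly and independently. Call $z\in\Sigma_o^\ell$ a *trigger* if it labels some path that starts at a hard type, uses legal plans, and at each step $i$ follows the letter chosen by $\theta(i,\cdot,\cdot)$.

Fix $z$ and an interval of $N$ consecutive indices. With probability at least $2^{-NM}$, we have $\theta(i,p,\mu)\neq z_i$ for all $i$ in the interval and all pairs with $|\mathrm{Out}(p,\mu)|\ge2$. In that event $z$ is not a trigger. Disjoint intervals are independent, so
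$$\Pr[z\text{ is a trigger}]\le\alpha^{\lfloor\ell/N\rfloor},\qquad\alpha=1-2^{-NM}<1.$$

Cut every word, from its beginning, into blocks of length $\ell$. The words of $O$ contain at most $|O|$ distinct complete blocks. Suppose that $|O|<\alpha^{-\lfloor\ell/N\rfloor}$. By the union bound, we can fix $\theta$ so that none of these blocks is a trigger.

Let $K$ consist of the words of $V$ in which no controllable event occurs after a trigger block. It is a behavior containing $O$. Also $|S_K|=O(\ell)$. Indeed, it suffices to store $v$, the offset in the block, the set of types reached in this block by paths obeying $\theta$, and whether a trigger has occurred.

Apply Lemma IV.4 with $3\ell$ in place of $\ell$, and take the tree of a hard exit. Follow hard children until the length of the view is a multiple of $\ell$. Then follow $\theta$ for $\ell$ steps. We reach a hard, hence non-free, node of depth at most $2\ell-1$ whose view ends in a trigger block. By Lemma IV.4 b), there is a blind word $w$ within $N\le\ell$ further steps.

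Let $H$ consist of the words that agree with $w$ in their last letter and in their length modulo $3\ell$, and whose last letter lies in the block immediately after a trigger block. This trap has size $O(\ell)$, contains $w$, and is disjoint from $K\supseteq U$. That contradicts Lemma IV.3. Hence $|O|\ge\alpha^{-\lfloor\ell/N\rfloor}=2^{\Omega(m)}$.

*The last statement.* If $d=0$, the set $R$ of Proposition IV.1 is finite and $\infty$-sufficient. Conversely, a finite $\infty$-sufficient log makes $B_S^{\mathrm{off}}$ bounded, which forces $d=0$. ∎

### D. A dichotomy for plants

The constants in Theorem IV.1 depend on $S$, so Problem 2 needs a further argument. Routes, positions and the sets $\mathrm{Win}$ and $C_j$ make sense for every behavior $V$, regular or not. Call $V$ *exposed* if some route has all its exits in $\mathrm{Win}$. For $V=V(S)$, this agrees with Definition III.2 by the proof of Theorem IV.1. The *order* of $V$ is the least $j$ such that some route has all its exits in $C_j$, or $\infty$.

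A set of positions is an $N_0$-tuple of subsets of the tree $\Sigma_o^*$. The operators $\mathrm{Pre}$ and $\mathrm{Sp}$, their fixed points, and the existence of a route with exits in a given set are thus MSO-definable from $V$.

*Lemma IV.5.* There is a constant $\kappa$, depending only on the plant and the attack constraint, with the following property. If some exposed behavior has order greater than $s$, then some exposed behavior of order greater than $s$ is accepted by an automaton with at most $(s+2)^\kappa$ states.

*Proof:* Consider a language $V$, a map $\lambda$ from positions to values in $\{0,\dots,s+1\}$, and a set of *recorded* edges between positions. Impose two conditions.

(i) If $\lambda(p)=j\ge2$, then every legal plan at $p$ has two successors of value at least $j-1$, or has a successor of value at least $j$ along a recorded edge.

(ii) $V$ is an exposed behavior, no position of positive value is free, there is no infinite path of recorded edges, and every route has an exit of value $s+1$.

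We claim that $V$ admits such an annotation exactly when it is an exposed behavior of order greater than $s$.

Suppose that $V$ is such a behavior. Let $\lambda(p)$ be the least $j\le s$ with $p\in C_j$, or $s+1$ if there is none. Let $\lambda(p)=j\ge2$. As in Lemma IV.2, each legal plan at $p$ has two successors outside $C_{j-2}$, or exactly one, which is then outside $C_{j-1}$. In the latter case record the edge to it. Along an infinite recorded path, the values would be nondecreasing and so eventually equal to some $j\geq 2$. The tail of the path would lie in $\mathrm{Line}(C_{j-2})=C_{j-1}$, which is impossible. The other requirements are immediate.

Conversely, assume (i) and (ii). We show by induction on $j\ge1$ that $\lambda(p)\ge j$ implies $p\notin C_{j-1}$. For $j=1$ this is part of (ii). Let $j\ge2$, and suppose that $\lambda(p)\ge j$ and $p\in C_{j-1}$. A plan witnessing this membership has at most one successor outside $C_{j-2}$. By the induction hypothesis, the first alternative of (i) fails for this plan. So a recorded edge leads to a position of value at least $j$ that again lies in $C_{j-1}$. Repeating gives an infinite recorded path, a contradiction. Hence every route has an exit outside $C_s$, and the claim is proved.

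Include $E(y)$ and membership in $W$ in the label of each node $y$. Condition (i) then relates a node to its children, and is checked by a tree automaton with $O((s+2)^{N_0})$ states and trivial acceptance.

Condition (ii) mentions $\lambda$ only through the sets $\{\lambda\ge1\}$ and $\{\lambda=s+1\}$. It is therefore a fixed MSO sentence, whose parity automaton has a size independent of $s$. Apply Fact 1 to the product of the two automata. ∎

*Theorem IV.3.* In the model of Section III, every plant and attack constraint satisfy exactly one of
$$B_G(m)\le m^{O(1)}\qquad\text{and}\qquad B_G(m)=2^{m^{\Theta(1)}}.$$
The first holds if and only if the orders of the exposed behaviors are bounded, and this is decidable.

*Proof:* If $|S|\le m$, then $N=O(m)$. So Proposition IV.1 always gives $B_G(m)\le2^{O(m^2)}$. If all exposed behaviors have order at most $s$, the same proposition and Lemma IV.2 a) give $B_G(m)=O(m^{2s+1})$.

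Suppose that the orders are unbounded. For each $s\ge1$, take $V$ from Lemma IV.5 and put $S=S_V$. Then $|S|$, $n$, $N$ and $\ell=(s+1)N+1$ are polynomially bounded in $s$. So there is a constant $\kappa'$ such that Lemma IV.4 applies, with $K=V$, whenever $m\ge(s+2)^{\kappa'}$.

The resulting route has an exit outside $C_s$, and the truncated tree has depth $sN$. By Lemma IV.2 b), its weight is at least $2^s$. As in Theorem IV.1, $3B_S(m)\ge2^s$. Taking $s=\lfloor m^{1/\kappa'}\rfloor-2$ gives $B_G(m)\ge 2^{m^{\Omega(1)}}$.

It remains to decide boundedness. For $J\ge0$, a position lies in $C_{J+1}$ if and only if it has a strategy tree of unlimited depth, stopped at free nodes, in which edges can be marked so that:

- each node has at most one unmarked edge to a non-free child;
- each branch has at most $J$ marked edges.

For necessity, use the second strategy of Lemma IV.2 a), and mark the edges into non-free nodes along which the least index $j$ with $p\in C_j$ decreases. For sufficiency, a free root is immediate. From a non-free root, follow the unmarked edges through non-free nodes. The side children of this path are free or, by induction on $J$, lie in $C_J$. So the path lies in $\mathrm{Line}(C_J)=C_{J+1}$.

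By König's lemma, such a marked tree exists if and only if its restriction to every finite prefix-closed set of views can be chosen. This is expressible with finite sets, the second requirement reading "every finite chain $X$ of targets of marked edges has $|X|\le J$". Membership in $\mathrm{Win}$ is expressible in the same way without marks. A route with no repeated situation is coded by finitely many finite sets. Regular sets of views, such as $W$, are also definable with finite sets.

Consequently,

> $V$ is not an exposed behavior, or some route has all its exits in $C_{J+1}$

is a sentence of weak cost MSO. Its value is bounded exactly when the orders of the exposed behaviors are bounded. Fact 2 completes the proof. ∎

### E. Consequences for the adversary and the defender

Regular languages cannot be identified in the limit from positive data [18]. An attack can nevertheless be found in the limit. This parallels the separation between identification and generation due to Kleinberg and Mullainathan [19].

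*Corollary IV.1.* There is an algorithm that receives $G$, the attack constraint and finite logs $O(1)\subseteq O(2)\subseteq\cdots$, and outputs an attacker after each log, with the following property. If the union of the logs is $V(S)$ for an exposed $S$, then all but finitely many of the outputs defeat $S$.

*Proof:* Enumerate all supervisors $S^1,S^2,\dots$. For each exposed $S^i$, let $A^i$ and $O^i_m$ be given by Proposition IV.1. At time $t$, among the pairs $i,m\le t$ with $O^i_m\subseteq O(t)$, choose one with the largest $m$ and output $A^i$. If there is no such pair, output any attacker.

For large $t$, the pair formed by the index of $S$ and $|S|$ qualifies. The chosen pair then has $m\ge|S|$, so $S\in\mathcal S(O^i_m,m)$ and $A^i$ defeats $S$. ∎

*Corollary IV.2.* Let $\Phi$ be an MSO property of behaviors, such as lying between two regular languages or being nonblocking for given marker states. Let $1\le k\le\infty$. One can decide whether there is a safe supervisor $S$ such that $V(S)$ satisfies $\Phi$ and $S$ is unexposed or has degree at least $k$. If so, one can construct it.

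*Proof:* For finite $k$, the requirement is that no route has all its exits in $D_{k-1}$, which is an MSO property.

For $k=\infty$, use instead the least set $Y\supseteq\mathrm{Free}$ with $\mathrm{Line}(Y)\subseteq Y$, which is MSO-definable. Since $\mathrm{Pre}(Y)\subseteq\mathrm{Line}(Y)$, it contains every $D_k$. For regular $V$ it equals $D_*$, because $\mathrm{Line}(D_*)=D_*$.

By Fact 1, we can decide whether a behavior $V$ satisfies both $\Phi$ and this requirement, and find a regular one if so. Take $S=S_V$. ∎

## V. CONCLUSIONS

For plants whose controllable events are observable, and attackers that cannot stall the plant, we have determined how many observations a covert damage-reachable attack needs. If the complete observable behavior suffices, then a finite log suffices under every state bound $m$. The cost, counting the log and the damaging run, is then $\Theta(m^d)$ or $2^{\Theta(m)}$, with a computable degree. The worst case over the exposed supervisors of a plant obeys a decidable dichotomy.

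Some questions remain open. When only the log is charged and $2\le d<\infty$, Theorem IV.2 does not give the exact exponent. We have not determined the complexity of the test in Theorem IV.3. Unobservable controllable events and the damage-nonblocking goal are not covered.
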